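\documentclass[orivec,envcountsame]{llncs}
\usepackage{amssymb,amsmath,tikz}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\Gold}{\mathbf{G}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\CautTar}{\mathbf{Caut}_{\mathbf{Tar}}}
\newcommand{\CautFin}{\mathbf{Caut}_{\mathbf{Fin}}}
\newcommand{\CautInf}{\mathbf{Caut}_{\infty}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\Wb}{\mathbf{Wb}}
\newcommand{\GG}[1]{[\Txt\Gold#1\Ex]}
\newcommand{\SD}[1]{[\Txt\Sd#1\Ex]}

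\title{A Short Proof of the Map\\ of Update Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
K\"otzing and Palenta determined all inclusions among nine restrictions on how a learner in the limit may revise its conjectures, for full-information as well as for set-driven learners. We give a short proof of both maps from first principles, including the parts which they quote from earlier work and their results on variants of cautious learning.

The main simplification concerns the separation of \emph{decisive} from \emph{strongly decisive} learning, where a greedy choice that is never revised replaces the priority construction. For the inclusions we need no normal forms for learners.
\end{abstract}

\section{Introduction}

In \emph{inductive inference}, an algorithm reads a listing of an unknown computably enumerable set and, after each item, conjectures a program enumerating that set. Following Gold \cite{Gol67}, it succeeds if its conjectures settle on one correct program. Suppose, for example, that the set is known to omit exactly one natural number. Then it suffices to guess, at each moment, that the omitted number is the least one not seen so far.

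One can also prescribe how conjectures may be revised. A \emph{conservative} learner ($\Conv$, \cite{Ang80}) keeps its conjecture until the data contradict it, and a \emph{cautious} one ($\Caut$, \cite{OSW82}) never moves to a proper subset of an earlier guess. A \emph{decisive} learner ($\Dec$, \cite{OSW82}) does not come back to a set it has given up; a \emph{non-U-shaped} one ($\NU$, \cite{BCM08}) has to obey this rule only for the target. In the \emph{strong} versions ($\SDec$, \cite{Kot14}; $\SNU$, \cite{CM11}), any change of program counts as giving up. Three notions of \emph{monotonicity} \cite{Jan91,Wie91,LZ93} forbid dropping elements from the conjecture: altogether ($\SMon$), if they belong to the target ($\Mon$), or while the conjecture covers the data ($\WMon$).

Several relations between these restrictions have long been known. Baliga, Case, Merkle, Stephan and Wiehagen \cite{BCM08} showed that $\Dec$ costs learning power while $\NU$ does not, and Case and Moelius \cite{CM11} extended the latter result to $\SNU$. The restrictions $\Conv$ and $\WMon$ are equally powerful \cite{KS95,JS98}, and \emph{set-driven} learners, which see only the set of data presented, can be made conservative \cite{KS95}. K\"otzing and Palenta \cite{KP16} settled all remaining relations. Their result is the following theorem, drawn in Figure~\ref{fig:maps}. Here $\GG{\delta}$ and $\SD{\delta}$ collect the classes learnable under restriction $\delta$ by full-information and by set-driven learners, and $\subset$ is proper inclusion.

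\begin{theorem}[\cite{KP16}]\label{thm:main}
For full-information learning we have
\begin{gather*}
\GG{\SDec}\subset\GG{\Dec}\subset\GG{},\\
\GG{\SNU}=\GG{\NU}=\GG{},\\
\GG{\Conv}=\GG{\WMon}=\GG{\Caut}.
\end{gather*}
The collections $\GG{\Conv}$ and $\GG{\Mon}$ are incomparable, and both lie strictly between $\GG{\SMon}$ and $\GG{\SDec}$.

For set-driven learning and $\delta$ any of $\Conv$, $\Caut$, $\WMon$, $\Dec$, $\SDec$, $\NU$, $\SNU$ we have
$$\SD{\SMon}\subset\SD{\Mon}\subset\SD{\delta}=\SD{}.$$
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=0.85,every node/.style={draw=gray,rounded corners,align=center}]
\node[draw=none] at (-2.8,0) {$\Gold$:};
\node (t) at (0,0) {none, $\NU$, $\SNU$};
\node (d) at (0,-1) {$\Dec$};
\node (s) at (0,-2) {$\SDec$};
\node (c) at (-1.5,-3) {$\Conv$, $\Caut$, $\WMon$};
\node (m) at (1.5,-3) {$\Mon$};
\node (b) at (0,-4) {$\SMon$};
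\draw (t)--(d)--(s)--(c)--(b)--(m)--(s);
\node[draw=none] at (3.1,0) {$\Sd$:};
\node (t2) at (5.5,-0.6) {none, $\NU$, $\SNU$,\\ $\Dec$, $\SDec$,\\ $\Conv$, $\Caut$, $\WMon$};
\node (m2) at (5.5,-3) {$\Mon$};
\node (b2) at (5.5,-4) {$\SMon$};
\draw (t2)--(m2)--(b2);
\end{tikzpicture}
\caption{The two maps. Restrictions sharing a box are equally powerful, and each line is a proper inclusion, read upwards.}\label{fig:maps}
\end{figure}

We prove all of Theorem~\ref{thm:main}, assuming only basic computability theory. Section~\ref{sec:locking} contains a search for locking sequences, which gives the equalities of the first map in Section~\ref{sec:full}. The two separations involving decisiveness are in Section~\ref{sec:dec}, and the equalities of the second map are in Section~\ref{sec:sd}. Section~\ref{sec:mon} places monotone learning and assembles the theorem.

\subsection{Techniques}

The hardest part of \cite{KP16} is the separation of $\SDec$ from $\Dec$, and we know of no later simplification of it. It is a priority construction in which every requirement holds up to two regions of the input space and can lose them to other requirements. Some requirements never settle, so their finite witnesses are made to grow, and an induction shows that they do no lasting harm. A further lemma, taken over from \cite{BCM08}, removes conjectures for $\N$.

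We reverse the order of the work. First we define, for each opposing learner, a fixed sequence of enumerable sets, any one of which defeats it. Only then do we decide which sets to use. Each opponent now needs a single region, and one greedy pass hands out the regions. Smaller indices are still preferred, but nothing is ever taken back. The resulting Lemma~\ref{lem:select} does not mention opponents at all, and it yields both separations. Several ingredients are inherited. Sorting sets by their least missing element and attacking overgeneralizations other than $\N$ come from \cite{BCM08}, where, as we recall it, the choices are also made relative to the halting problem. Enlarging a finite set when the opponent changes its mind, and turning outdated conjectures into co-singletons, come from \cite{KP16}. The factor $2$ in Lemma~\ref{lem:select} is the one from Post's simple set \cite{Pos44}.

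For the equalities around $\Conv$ we aim at \emph{witness-based} learning, as did K\"otzing and Schirneck \cite{KS16} and Dosko\v{c} and K\"otzing \cite{DK20}; the latter paper has the closest proofs. Our conjectures in Theorem~\ref{thm:wb} are essentially those of \cite{KP16,DK20}. Our update test looks at all the data, not just at the sequence causing a mind change, and this removes their preliminary passage to a syntactically decisive learner. For set-driven learners we modify two minimizations from \cite{KP16,DK20} so that the chosen subset of the data is \emph{stable}, in the sense used for sample compression \cite{BHMZ20}. All seven restrictions then follow by looking at the union of two chosen subsets. Finally, Theorem~\ref{thm:poison} uses the known method of \emph{poisoning} conjectures \cite{BCM08,CK10,KP16}, but does without Fulk's normal form \cite{Ful90}.

\section{Mathematical Preliminaries}

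We write $[0,n)$ for $\{0,\dots,n-1\}$. A \emph{co-singleton} is a set $\N\setminus\{y\}$. Pairs, finite sets and finite sequences are identified with code numbers, and ``least'' refers to these codes. The \emph{columns} $C_n=\{\langle n,x\rangle\mid x\in\N\}$ are infinite and pairwise disjoint.

Let $(\varphi_e)_{e\in\N}$ be an acceptable numbering of the partial computable functions and let $W_e$ be the domain of $\varphi_e$. The sets $W_e$ are the computably enumerable (c.e.) sets, or \emph{languages}. By $W_e^t$ we denote the finite part of $W_e$ enumerated in $t$ steps, with $W_e^0=\emptyset$. Whenever we describe an enumeration depending on parameters, the S-m-n Theorem provides a total computable function giving an index for it; we use this tacitly.

A sequence is \emph{over} $X$ if its entries lie in $X\cup\{\#\}$, where $\#$ is a pause symbol, and its \emph{content} is the set of numbers occurring in it. Concatenation is written $\sigma\tau$. A \emph{text for $L$} is an infinite sequence $T$ with content $L$, and $T[n]$ consists of its first $n$ entries. Note that every finite sequence over $L$ begins some text for $L$.

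\subsection{Learning Criteria}

A \emph{learner} is a partial computable function $h$. Its conjectures on a text $T$ are $p(n)=h(T[n])$ in full-information learning ($\Gold$) and $p(n)=h(\content(T[n]))$ in set-driven learning ($\Sd$). It \emph{learns} $L$ if, on every text for $L$, the sequence $p$ is total and eventually constant with an index for $L$ as its value. For $\beta\in\{\Gold,\Sd\}$, a class $\CalL$ is in $[\Txt\beta\delta\Ex]$ if one $\beta$-learner learns all members of $\CalL$ and obeys $\delta$ on all texts for them. We drop $\delta$ if there is no restriction. Learners are $\Gold$-learners unless stated otherwise, and an $\Sd$-learner $h$ can be regarded as the $\Gold$-learner $\sigma\mapsto h(\content(\sigma))$.

With $H_i=W_{p(i)}$, $D_i=\content(T[i])$ and $L=\content(T)$, the restrictions require the following for all $i\le j\le k$.
\begin{align*}
\Conv:&\quad D_{i+1}\subseteq H_i\Rightarrow p(i)=p(i+1);\\
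\Caut:&\quad \neg(H_j\subset H_i);\\
\Dec:&\quad H_i=H_k\Rightarrow H_i=H_j;\\
\SDec:&\quad H_i=H_k\Rightarrow p(i)=p(j);\\
\NU:&\quad H_i=H_k=L\Rightarrow H_i=H_j;\\
\SNU:&\quad H_i=H_k=L\Rightarrow p(i)=p(j);\\
\SMon:&\quad H_i\subseteq H_j;\\
\Mon:&\quad H_i\cap L\subseteq H_j;\\
\WMon:&\quad D_j\subseteq H_i\Rightarrow H_i\subseteq H_j;\\
\Wb:&\quad D_k\cap H_k\subseteq H_i\Rightarrow p(i)=p(j).
\end{align*}
The last line is the auxiliary notion of witness-based learning \cite{KS16}. The following implications are immediate from the definitions.
\begin{equation}\label{eq:trivial}
\begin{gathered}
\Wb\Rightarrow\Conv\wedge\Caut\wedge\SDec,\qquad \Conv\Rightarrow\WMon,\\
\SDec\Rightarrow\Dec\wedge\SNU,\qquad \SNU\Rightarrow\NU,\\
\SMon\Rightarrow\Mon\wedge\WMon.
\end{gathered}
\end{equation}
We also cover the three weakenings of $\Caut$ from \cite{KP16}. The restrictions $\CautFin$ and $\CautInf$ forbid $H_j\subset H_i$ only for finite and only for infinite $H_j$, respectively, and $\CautTar$ forbids $L\subset H_i$.

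\section{Locking Sequences}\label{sec:locking}

In this section we set up a search which goes back to Blum and Blum \cite{BB75} and appears in similar form in \cite{KP16}. Fix a learner $h$, which need not be total.

\begin{definition}
A sequence $\tau$ \emph{moves} $\sigma$ if $h(\sigma)$ and $h(\sigma\tau)$ are defined and different. A sequence over $L$ is \emph{locking} for $L$ if no sequence over $L$ moves it.
\end{definition}

If $h$ learns $L$ and $\sigma$ is locking for $L$, then $W_{h(\sigma)}=L$, since $\sigma$ begins a text for $L$.

The search runs along a text $T$ and maintains a \emph{state}, a finite sequence which is empty at step $0$. It has as a parameter a \emph{test} on triples $(\sigma,\tau,D)$, computable whenever $h(\sigma)$ is defined. At step $n>0$, in state $\sigma$ and with $D=\content(T[n])$, it inspects the finitely many $\tau$ over $D$ with $|\tau|\le n$. If one of them moves $\sigma$ and passes the test, it takes the least such $\tau$ and \emph{updates} the state to $\sigma\,\tau\,T[n]$. Thus a state which has been left never recurs, and the state at step $n$ is over $\content(T[n])$. The search is \emph{plain} if the test is always passed.

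\begin{lemma}\label{lem:search}
Let $h$ learn $L$ and let $T$ be a text for $L$. Then every step of the search terminates, and there are only finitely many updates. The final state of the plain search is locking for $L$.
\end{lemma}
\begin{proof}
The search evaluates $h$ only on sequences over $L$, where $h$ is defined. With infinitely many updates, the states would converge to a text for $L$ on which $h$ changes its mind infinitely often. In the plain search, a sequence over $L$ moving the final state would eventually be inspected and cause another update. \qed
\end{proof}

\section{Full-Information Learning}\label{sec:full}

In this section we obtain the equalities of the first map. Each new learner runs the search and outputs $q(\sigma)$ in state $\sigma$, for a suitable computable $q$. We begin with conservative learning.

\begin{theorem}\label{thm:wb}
For $\delta\in\{\Conv,\WMon,\Caut,\CautTar,\CautFin\}$ we have
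$$\GG{\delta}=\GG{\Wb}.$$
\end{theorem}
\begin{proof}
By (\ref{eq:trivial}), $\Wb$ implies $\delta$. Conversely, let $h$ learn $\CalL$ obeying $\delta$. Then
\begin{equation}\label{eq:noover}
\text{no $\sigma$ over a finite $L\in\CalL$ satisfies $L\subset W_{h(\sigma)}$.}
\end{equation}
Indeed, on a text for $L$ beginning with such a $\sigma$, the learner would later conjecture $L$, violating each of the five restrictions.

If $h(\sigma)$ is defined, let
$$X_\sigma^t=\begin{cases}W_{h(\sigma)}^t,&\text{if }\content(\sigma)\subseteq W_{h(\sigma)}^t;\\ \content(\sigma),&\text{otherwise.}\end{cases}$$
These finite sets grow with $t$, and their union $X_\sigma$ is $W_{h(\sigma)}$ or $\content(\sigma)$. Call $t$ \emph{good} for $\sigma$ if $h(\sigma\tau)$ is defined and equal to $h(\sigma)$ for all $\tau$ over $X_\sigma^t$ with $|\tau|<t$. This condition is c.e., so we can let
$$W_{q(\sigma)}=\bigcup\{X_\sigma^t\mid t\text{ is good for }\sigma\}.$$
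As $0$ is good, $\content(\sigma)\subseteq W_{q(\sigma)}$. We run the search with the test $D\not\subseteq X_\sigma^{|\tau|}$. Let $T$ be a text for $L\in\CalL$.

First we check $\Wb$. Suppose that a state $\sigma$ is left because of $\tau$ when the data set is $D$. Then $D\not\subseteq W_{q(\sigma)}$. Otherwise $D\subseteq X_\sigma^t$ for some good $t$, the test gives $|\tau|<t$, and so $\tau$ does not move $\sigma$. From this update on, $D$ is contained in the content of the state, and hence in both the data and the conjectured set. This is what $\Wb$ demands.

Now let $\sigma$ be the final state. If $\sigma$ is locking for $L$, then $X_\sigma=L$ and all $t$ are good, so $W_{q(\sigma)}=L$. Otherwise let $\tau$ be a shortest sequence over $L$ which moves $\sigma$, and let $t=|\tau|$. Since $\tau$ causes no further update, $L\subseteq X_\sigma^t$. Thus $L$ is finite, and (\ref{eq:noover}) together with $\content(\sigma)\subseteq L$ gives $X_\sigma^t=X_\sigma=L$. By the choice of $\tau$, the number $t$ is good. Again $W_{q(\sigma)}=L$. \qed
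\end{proof}

The next theorem uses the plain search. Its three parts differ in what becomes of a conjecture once $h$ is seen to change its mind on data from it.

\begin{theorem}\label{thm:poison}
Let $\CalL\in\GG{}$.
\begin{enumerate}
\item[(a)] If some finite set $F$ is contained in no member of $\CalL$ other than $\N$, then $\CalL\in\GG{\SDec}$.
\item[(b)] $\CalL\in\GG{\SNU}$.
\item[(c)] $\CalL\in\GG{\CautInf}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h$ learn $\CalL$ and let $Y_\sigma=\content(\sigma)\cup W_{h(\sigma)}$. Call $\sigma$ \emph{spoiled} if some sequence over $Y_\sigma$ moves it; this property is c.e. Consider the plain search on a text for $L\in\CalL$. By Lemma~\ref{lem:search}, its final state $\sigma$ has $Y_\sigma=L$ and is not spoiled. Since an update puts a moving sequence into all later states,
\begin{equation}\label{eq:spoiled}
\text{if $\sigma'\neq\sigma$ is a later state and $\content(\sigma')\subseteq Y_\sigma$, then $\sigma$ is spoiled.}
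\end{equation}

(a) Let $q(\sigma)$ enumerate $Y_\sigma$ until it finds that $\sigma$ is spoiled or that $F\subseteq Y_\sigma$. If this happens, it goes on to enumerate $F\cup C_\sigma$ instead, and we call $\sigma$ \emph{poisoned}. The new learner outputs $q(\sigma)$ in state $\sigma$ until the data include $F$, and from then on a fixed index for $\N$. This is correct for $L=\N$. For $L\ne\N$ we have $F\not\subseteq L$, so the final state is not poisoned and its conjecture is correct.

For $\SDec$ it suffices that different states on a text give different sets, none of them $\N$. A poisoned state gives a finite extension of its own column, so these sets differ from each other and from $\N$. They contain $F$, while the sets given by unpoisoned states do not. Two unpoisoned states give different sets by (\ref{eq:spoiled}).

(b) Suppose that $\N\in\CalL$, and let $\rho$ be locking for $\N$. Then $\rho$ is locking for every $L\in\CalL$ containing $F=\content(\rho)$, so $L=W_{h(\rho)}=\N$ for each such $L$, and (a) applies.

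If $\N\notin\CalL$, let $q(\sigma)$ enumerate $Y_\sigma$, and all of $\N$ if $\sigma$ is spoiled. The final state gives $L$. An earlier state $\sigma$ does not: if $Y_\sigma=L$, it is spoiled by (\ref{eq:spoiled}) and gives $\N\neq L$. So the first correct conjecture is never changed.

(c) Let $q(\sigma)$ enumerate $\content(\sigma)$, and then $Y_\sigma$ until it finds that $\sigma$ is spoiled. The final state gives $L$. If a state after $\sigma$ gives a proper subset of $W_{q(\sigma)}$, then $\sigma$ is spoiled by (\ref{eq:spoiled}), and both sets are finite. \qed
\end{proof}

\section{Decisiveness}\label{sec:dec}

In this section we separate $\SDec$ from $\Dec$, and $\Dec$ from unrestricted learning. As in \cite{BCM08}, the \emph{ID} of a set $X\subset\N$ is $\id(X)=\min(\N\setminus X)$. Our main tool is the following lemma. Given an array of c.e.\ sets, it picks one set from every suitable row so that the sets picked can be learned decisively.

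\begin{lemma}\label{lem:select}
Let $v$ be a partial computable function on the pairs $(k,s)$ with $s\ge 2k$, such that $[0,s)\subseteq W_{v(k,s)}$ whenever $v(k,s)$ is defined. Then some $\CalL\in\GG{\Dec}$ has the following properties.
\begin{enumerate}
\item[(a)] $\CalL$ contains infinitely many co-singletons and does not contain $\N$.
\item[(b)] If $k$ is such that, for all $s\ge2k$, $v(k,s)$ is defined and $W_{v(k,s)}\ne\N$, then $W_{v(k,s)}\in\CalL$ for some $s\ge 2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $(k,s)$ an \emph{offer for $y$} if $2k\le s\le y$, $v(k,s)$ is defined and $W_{v(k,s)}$ has ID $y$. We define $g(y)$ for $y=0,1,2,\dots$ in turn. If there is an offer $(k,s)$ for $y$ whose $k$ has not yet been served, we take the lexicographically least one, let $g(y)=v(k,s)$, and declare $k$ \emph{served}. Otherwise $g(y)$ is a canonical index for $\N\setminus\{y\}$. In both cases $L_y=W_{g(y)}$ has ID $y$. Let $\CalL=\{L_y\mid y\in\N\}$.

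The steps $y<2n$ serve only numbers $k<n$, so at least $n$ of them yield co-singletons. This shows (a). A number $k$ as in (b) has offers for infinitely many $y$, because $(k,s)$ is an offer for $\id(W_{v(k,s)})\ge s$. If $k$ were never served, each of these steps would serve a new number below $k$, which is impossible. This shows (b).

It remains to learn $\CalL$. Let $g_t(y)$ be the result of the same procedure when all computations of $v$ and all enumerations are cut off after $t$ steps. This is a total computable function of $t$ and $y$. Only pairs with $s\le y$ and elements up to $y$ affect $g(y)$, so there is a least $t_y$ with $g_t(y)=g(y)$ for all $t\ge t_y$. Let $q(y,t)$ enumerate $W_{g_t(y)}\setminus\{y\}$, and all of $\N\setminus\{y\}$ if it finds $u>t$ with $g_u(y)\neq g_t(y)$. Thus $q(y,t)$ is an index for $\N\setminus\{y\}$ if $t<t_y$, and for $L_y$ if $t\geq t_y$.

On an input of length $n$ whose content has ID $y$, our learner outputs $q(y,t)$ for the least $t\le n$ with $g_t(y)=\dots=g_n(y)$. For $n<t_y$ this is an index for $\N\setminus\{y\}$, and for $n\ge t_y$ it is the index $q(y,t_y)$ for $L_y$. On a text for $L_y$ the ID of the data converges to $y$, so $L_y$ is learned. Each conjectured set has the ID of the data. This ID never decreases, and while it stays the same, the conjectured set changes at most once. Hence the learner is decisive. \qed
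\end{proof}

The rows of our arrays come from overgeneralizations. For $k=\langle e,\rho\rangle$ and $s\ge 2k$, we search by dovetailing for an extension $\sigma$ of the sequence $\rho$ such that $\varphi_e(\sigma)$ is defined and
$$[0,s)\subseteq\content(\sigma)\subset W_{\varphi_e(\sigma)}.$$
This condition is c.e. If the search succeeds, we let $\sigma_{k,s}$ be the first sequence found, and we put $A_{k,s}=\content(\sigma_{k,s})$ and $B_{k,s}=W_{\varphi_e(\sigma_{k,s})}$. The purpose of $\rho$ is to get past all conjectures for $\N$.

\begin{lemma}\label{lem:row}
Let $\varphi_e$ decisively learn a class containing infinitely many co-singletons. Then there is $k=\langle e,\rho\rangle$ such that, for all $s\ge2k$, $\sigma_{k,s}$ is defined and $B_{k,s}\ne\N$.
\end{lemma}
\begin{proof}
Every finite sequence begins a text for a co-singleton in the class. Hence $\varphi_e$ is defined and decisive along all finite sequences, and each of them has an extension on which $\varphi_e$ conjectures a co-singleton containing the data. In particular, $\sigma_{\langle e,\rho\rangle,s}$ is always defined.

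If $\varphi_e$ never conjectures $\N$, any $\rho$ will do. Otherwise, take a sequence on which it conjectures $\N$ and extend it to a sequence $\rho$ on which it conjectures a co-singleton. By decisiveness, no extension of $\rho$ leads back to $\N$. \qed
\end{proof}

Each separation now amounts to a choice of $v$.

\begin{theorem}\label{thm:sdec}
We have
$$\GG{\SDec}\subset\GG{\Dec}.$$
\end{theorem}
\begin{proof}
Let $v(k,s)$, for $k=\langle e,\rho\rangle$, be defined iff $\sigma=\sigma_{k,s}$ is. It enumerates $A_{k,s}$, and also the superset $B_{k,s}$ if it finds $n$ such that $\varphi_e(\sigma\#^n)$ is defined and differs from $\varphi_e(\sigma)$. Let $\CalL\in\GG{\Dec}$ be given by Lemma~\ref{lem:select}, and suppose that $\varphi_e$ learns $\CalL$ strongly decisively. By Lemmas~\ref{lem:row} and~\ref{lem:select}(b), $W_{v(k,s)}\in\CalL$ for some $k=\langle e,\rho\rangle$ and some $s$. Let $\sigma=\sigma_{k,s}$.

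\emph{Case 1:} There is no $n$ as above. Then $A_{k,s}\in\CalL$. But on the text $\sigma\#\#\cdots$ for $A_{k,s}$, the only set that $\varphi_e$ conjectures from $\sigma$ on is $B_{k,s}\neq A_{k,s}$, a contradiction.

\emph{Case 2:} There is such an $n$. Then $B_{k,s}\in\CalL$. On a text for $B_{k,s}$ beginning with $\sigma\#^n$, the learner gives up an index for $B_{k,s}$ and later returns to this set, contradicting $\SDec$. \qed
\end{proof}

\begin{theorem}\label{thm:dec}
We have
$$\GG{\Dec}\subset\GG{}.$$
\end{theorem}
\begin{proof}
Let $\CalL$ be given by Lemma~\ref{lem:select} for $v(k,s)=\varphi_e(\sigma_{k,s})$, where $k=\langle e,\rho\rangle$. Let $\CalL'$ consist of the members of $\CalL$ and all the sets $A_{k,s}$.

To learn $\CalL'$, on an input of length $n$ run the searches with $s\le n$ for $n$ steps each. If the data set is one of the sets $A_{k,s}$ found, output a canonical index for it; otherwise follow a learner for $\CalL$. This learns every $A_{k,s}$. Any other $L\in\CalL'$ contains only finitely many of the sets $A_{k,s}$, since $A_{k,s}\subseteq L$ forces $2k\le s\le\id(L)$. Each of them misses an element of $L$, so on a text for $L$ we eventually follow the learner for $\CalL$ forever.

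Suppose that $\varphi_e$ learns $\CalL'$ decisively. By Lemmas~\ref{lem:row} and~\ref{lem:select}(b), $B_{k,s}\in\CalL'$ for some $k=\langle e,\rho\rangle$ and some $s$. Present $\sigma_{k,s}$, then pauses until $\varphi_e$ conjectures $A_{k,s}$, and then a text for $B_{k,s}$. The learner conjectures $B_{k,s}$, $A_{k,s}$ and $B_{k,s}$ in this order, a contradiction. \qed
\end{proof}

\section{Set-driven Learning}\label{sec:sd}

In this section we obtain all equalities of the second map from one construction.

\begin{theorem}\label{thm:sd}
We have
$$\SD{}=\SD{\Wb}.$$
\end{theorem}
\begin{proof}
Let $h$ be a set-driven learner for $\CalL$. For finite sets $C\subseteq D$, let $[C,D]=\{E\mid C\subseteq E\subseteq D\}$. The \emph{heads} of a set $X$ are the sets $X\cap[0,n)$. If $h$ is defined on all subsets of the finite set $D$, let
\begin{align*}
c(D)&=\text{the shortest head $C$ of $D$ such that $h$ is constant on $[C,D]$;}\\
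b(D)&=\text{the least $B\subseteq D$ with $c(B)=c(D)$.}
\end{align*}
Both functions are partial computable, and they are defined on all finite subsets of members of $\CalL$. We claim that $b$ is \emph{stable}:
\begin{equation}\label{eq:stable}
b(D)\subseteq E\subseteq D\ \Rightarrow\ b(E)=b(D).
\end{equation}
To see this, let $B=b(D)$ and $C=c(B)=c(D)$. Then $C$ is a head of $E$, and $h$ is constant on $[C,E]\subseteq[C,D]$. A shorter head $C'$ of $E$ is also a head of $B$, so $h$ is not constant on $[C',B]\subseteq[C',E]$. Hence $c(E)=C$. As the least subset of $D$ with this value of $c$ lies inside $E$, we get (\ref{eq:stable}).

The new learner outputs $q(b(D))$ on $D$, where
$$X_B^t=B\cup W_{h(B)}^t\qquad\text{and}\qquad W_{q(B)}=\bigcup\{X_B^t\mid t\in\N,\ b(X_B^t)=B\}.$$
For $B=b(D)$ we have $b(B)=B$ by (\ref{eq:stable}), so $B=X_B^0\subseteq W_{q(B)}$.

First we check $\Wb$. Let $D_i\subseteq D_j\subseteq D_k$ be finite subsets of some $L\in\CalL$, let $B=b(D_i)$ and $B'=b(D_k)$, and suppose that $D_k\cap W_{q(B')}\subseteq W_{q(B)}$. Then $B'\subseteq W_{q(B)}$, so $B'\subseteq X$ for some $X=X_B^t$ with $b(X)=B$. The set $B\cup B'$ lies both in $[B,X]$ and in $[B',D_k]$, so (\ref{eq:stable}) gives
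$$B=b(B\cup B')=B'.$$
Now $D_j\in[B',D_k]$, and therefore $b(D_j)=B$, as required.

Next we show that each $L\in\CalL$ is learned. Let $C$ be the shortest head of $L$ such that $h$ is constant on the finite sets between $C$ and $L$. It exists, since any head containing the content of a locking sequence has this property, and $h(C)$ is an index for $L$. Choose a finite $F$ with $C\subseteq F\subseteq L$ such that $h$ is not constant on $[C',F]$ for any of the finitely many shorter heads $C'$. Then $c(D)=C$ for all finite $D$ with $F\subseteq D\subseteq L$.

Let $B$ be the least finite subset of $L$ with $c(B)=C$. We have $b(D)=B$ for all finite $D$ with $B\cup F\subseteq D\subseteq L$, and so, by (\ref{eq:stable}), for all finite $D$ with $B\subseteq D\subseteq L$. Thus the learner converges to $q(B)$. Since $h(B)=h(C)$, all $X_B^t$ are such sets $D$, and their union is $L$. Hence $W_{q(B)}=L$. \qed
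\end{proof}

\section{Monotone Learning}\label{sec:mon}

In this section we place $\Mon$ and $\SMon$ on both maps. The case distinction in the next proof is that of \cite{KP16}. A class is \emph{dense} if every finite set is contained in one of its members.

\begin{theorem}\label{thm:mon}
A monotone learner for a dense class is strongly monotone. Moreover,
$$\GG{\Mon}\subseteq\GG{\SDec}.$$
\end{theorem}
\begin{proof}
Let $h$ learn a dense class monotonically, let $x\in W_{h(\sigma)}$, and let $\sigma'$ extend $\sigma$. Some member of the class contains $\content(\sigma')\cup\{x\}$. Monotonicity on a text for it beginning with $\sigma'$ gives $x\in W_{h(\sigma')}$. So $h$ obeys $\SMon$, hence $\WMon$, and the class is in $\GG{\SDec}$ by Theorem~\ref{thm:wb} and (\ref{eq:trivial}). For classes which are not dense, Theorem~\ref{thm:poison}(a) applies. \qed
\end{proof}

The remaining separations use standard examples; compare \cite{Ang80,LZ93,KP16}.

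\begin{theorem}\label{thm:examples}
We have
\begin{enumerate}
\item[(a)] $\SD{}\not\subseteq\GG{\Mon}$;
\item[(b)] $\SD{\Mon}\not\subseteq\GG{\SMon}$;
\item[(c)] $\GG{\Mon}\not\subseteq\GG{\Caut}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The class of all co-singletons is learned by conjecturing $\N\setminus\{\id(D)\}$ on $D$. It is dense, so a monotone learner for it would be strongly monotone. But a sequence on which that learner conjectures $\N\setminus\{0\}$ begins a text for some $\N\setminus\{y\}$ with $y>0$, and on this text $y$ has to be dropped.

(b) Take the set $2\N$ of even numbers and the sets $L_k=\{0,2,\dots,2k\}\cup\{2k+1\}$. Conjecture $2\N$ if all data are even, and $L_k$ if $2k+1$ is the least odd datum. This learner is monotone, as its only mind change leads to the target. A sequence over $2\N$ on which a learner conjectures $2\N$ begins a text for some $L_k$, so no learner for the class is strongly monotone.

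(c) For each $e$, search for $\sigma$ over the column $C_e$ with $\emptyset\ne\content(\sigma)\subset W_{\varphi_e(\sigma)}$. Let $L_e$ be the content of the first $\sigma$ found, and let $L_e=C_e$ if there is none. To learn $\{L_e\mid e\in\N\}$, conjecture $\emptyset$ until a datum reveals $e$. Then conjecture $C_e$ while running the search, one step per input, and switch to $\content(\sigma)$ if it succeeds. This is monotone, since every conjecture after $\emptyset$ contains the target. If $\varphi_e$ learns $L_e$, then the search succeeds, for otherwise a text for $L_e=C_e$ would supply a suitable $\sigma$. So on a text for $L_e$ beginning with $\sigma$, the learner $\varphi_e$ passes from a proper superset of $L_e$ to $L_e$, and it is not cautious. \qed
\end{proof}

We can now read off the two maps.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}.}
We use (\ref{eq:trivial}) throughout. For full-information learning, the three displayed lines follow from Theorems~\ref{thm:sdec} and~\ref{thm:dec}, from Theorem~\ref{thm:poison}(b), and from Theorem~\ref{thm:wb}, respectively. By Theorems~\ref{thm:wb} and~\ref{thm:mon}, both $\GG{\Conv}$ and $\GG{\Mon}$ lie between $\GG{\SMon}$ and $\GG{\SDec}$. The first is not contained in the second by Theorems~\ref{thm:sd} and~\ref{thm:examples}(a), and the second is not contained in the first by Theorems~\ref{thm:wb} and~\ref{thm:examples}(c). As they are incomparable, neither equals one of the two bounds.

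For set-driven learning, Theorem~\ref{thm:sd} gives the equalities, and Theorem~\ref{thm:examples}(a) and~(b) show that the two inclusions are proper. \qed

\end{document}
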